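# Square-Root Rounds and Nearly Linear Traffic per Step for Stochastic $K$-Level Optimization Over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized $K$-level optimization, every level is an average over all workers and takes the solution of the previous level as input. This suggests that a hypergradient needs $K$ consecutive exchanges. We show that about $\sqrt K$ exchanges suffice, and that together they need to carry only about $K$ vectors.

We assume a smooth nonconvex upper level, strongly convex lower levels with condition number $\kappa$, Hessian and Jacobian bounds on each of the $N$ workers, and mean-square smooth stochastic oracles. The network has diameter $D$, its links carry $b$ vectors per round, and the workers share a random seed. For sufficiently small $\epsilon$, our algorithm finds an $\epsilon$-stationary point in
$$\widetilde O\Big(\big(D\sqrt K+K/b\big)\sqrt\kappa\,L\Delta/\epsilon^2\Big)$$
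expected rounds, with $O(\epsilon^{-3}/N+\epsilon^{-2})$ samples per worker. Here $\Delta$ is the initial gap and $L$ is an explicit, depth-dependent, worst-case smoothness bound. For $\kappa\ge2$ we prove a lower bound that matches the round complexity up to logarithms. It holds on path networks for zero-respecting algorithms that exchange single-level vectors, even with unlimited local computation.

## 1. Introduction

Unrolled training procedures, multi-step meta-learning and nested compositions all lead to chains of optimization problems. When the data are held by $N$ workers, the chain takes the form
$$
\min_{x\in\mathbb R^{d_0}}F(x)=f_{K+1}(x,y_K^*(x)),\qquad
y_k^*(x)=\arg\min_{y_k\in\mathbb R^{d_k}}f_k(y_k,y_{k-1}^*(x)),\quad 1\le k\le K. \tag{1}
$$
Here $y_0^*(x)=x$ and $f_k=\frac1N\sum_nf_k^{(n)}$. Only worker $n$ can sample $f_k^{(n)}=\mathbb E[f_k^{(n)}(\cdot,\cdot;\xi)]$.

Yang et al. (2023) solved (1) by exchanging Hessian and Jacobian matrices. Zhang, Zhang, Gao and Huang (2026) replaced the matrices by a recursive Hessian-inverse-vector product. Their method takes $O(1/(N\epsilon^3(1-\lambda)^4\delta^2))$ rounds, where $1-\lambda$ is the spectral gap and $\delta$ is the compression quality. Each round carries $4K+2$ compressed vectors, and the dependence of the rate on $K$ is hidden. They identify the recursive dependence across levels and workers as the main obstacle. It raises two questions.

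- **Latency.** Must the network finish with level $k-1$ before it can usefully communicate about level $k$?
- **Traffic.** If the levels are processed in parallel, their inputs are initially wrong. Must a shorter wait be paid for by retransmitting every level polynomially many times?

We answer both questions in the negative.

### 1.1. Contribution

- **Algorithm design.** We give a solver for a chain of $K$ expensive positive semidefinite contractions, interleaved with nonexpansive local maps. It uses $\widetilde O(\sqrt K)$ parallel steps and applies each expensive operator only polylogarithmically many times in expectation (Theorem 5.1). The operators may all differ and need not commute.
- **Convergence analysis.** Under Assumptions 3.1–3.4 and for small $\epsilon$, this solver yields a method for (1) with $O(L\Delta/\epsilon^2)$ outer steps. It retains the $\epsilon^{-3}/N$ sample complexity of Zhang et al. (2026) when $N\le1/\epsilon$ (Theorem 5.2).
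- **Lower bound.** On paths and for $\kappa\ge2$, no zero-respecting algorithm with single-level messages improves either the rounds or the traffic by more than logarithmic factors (Theorem 5.4). One algorithm therefore attains both optima at once.

The table gives the costs without a bandwidth limit. It omits logarithms and the common factor $L\Delta/\epsilon^2$.

| | Rounds | Vectors per link |
|---|---|---|
| Solving the levels one after another | $DK\sqrt\kappa$ | $K\sqrt\kappa$ |
| Theorem 5.2 | $D\sqrt{K\kappa}$ | $K\sqrt\kappa$ |
| Lower bound, Theorem 5.4 | $D\sqrt{K\kappa}$ | $K\sqrt\kappa$ |

## 2. Related Works

The closest work is Zhang et al. (2026). We use their regularity conditions and their vector form of the hypergradient, which extends the bilevel method of Zhang et al. (2023). The compositional special case has been studied on one machine (Zhang & Xiao, 2021) and over networks (Gao, 2024). To our knowledge, no earlier result for (1) determines how communication depends on $K$.

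Correcting a cheap sequential pass by expensive parallel evaluations is the idea behind parareal (Lions et al., 2001). Related ideas have been applied to nested models (Carreira-Perpiñán & Wang, 2012) and to optimization trajectories (Araújo et al., 2026). Splitting and local-update methods obtain square-root savings in communication rounds (Pathak & Wainwright, 2020; S. Zhang et al., 2024). They exchange the entire variable in each round. On the stacked levels of (1), $\sqrt K$ such rounds would cost $K^{3/2}$ vectors.

We also use several established tools: binary decompositions of prefix sums (Fenwick, 1994), unbiased multilevel estimation (Rhee & Glynn, 2015), exponentially weighted stability analysis (Lessard et al., 2016), prediction-correction tracking (Simonetto et al., 2016), and the SPIDER estimator (Fang et al., 2018).

Our lower bound builds on the zero-chain of Carmon et al. (2020) and on the splitting of a chain between distant workers (Arjevani & Shamir, 2015; Scaman et al., 2017). Chen et al. (2026) nest two chains to prove an $\Omega(\kappa^{5/2}\epsilon^{-2})$ oracle bound for bilevel problems. Our bound has the same exponents when $K=1$ and $C_J=L_g$. Bandwidth constraints for single-level problems are studied by Tyurin (2026).

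## 3. Preliminaries

### 3.1. Problem Setup

Matrix norms are operator norms. The first three assumptions hold on every worker.

**Assumption 3.1.** For $k\le K$, we have $\mu I\preceq\nabla_{11}^2f_k^{(n)}(\cdot;\xi)\preceq L_gI$ and $\|\nabla_{12}^2f_k^{(n)}\|\le C_J$. The sampled Hessian and Jacobian are $L_H$- and $L_J$-Lipschitz in mean square. We take $C_J\ge\mu$, increasing it if necessary.

**Assumption 3.2.** The sampled gradient of $f_{K+1}^{(n)}$ is $L_f$-Lipschitz in mean square, and $\|\nabla_2f_{K+1}^{(n)}\|\le C_f$. Moreover, $F(0)-\inf F\le\Delta$ and $\max_k\|y_k^*(0)\|\le Y$.

**Assumption 3.3.** Sampled gradients, Hessians and Jacobians are unbiased, with mean-square error at most $\sigma^2$. Samples are independent, and a sample may be evaluated at several points.

**Assumption 3.4.** The network is connected and has diameter $D\ge1$. In one round, a link carries at most $b\in\{1,2,\dots,\infty\}$ vectors in each direction. Each vector belongs to one level space $\mathbb R^{d_k}$. The workers share a random seed and a breadth-first spanning tree.

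Pipelining along the tree averages a *batch* of $v$ vectors exactly in $O(D+v/b)$ rounds, with at most $2v$ vectors on each link.

Define
$$
\kappa=\frac{L_g}\mu,\quad r=\frac{C_J}\mu,\quad \ell=r^{2K}L_f,\quad C=r^KC_f,\quad \rho=\frac{L_H+L_J}\mu\sum_{k=1}^Kr^k,\quad L=\ell+C\rho. \tag{2}
$$
Lemma A.1 shows that $F$ is $4L$-smooth.

**Normalization.** We use the variables $r^{-k}y_k$ and, for $k\le K$, divide $f_k^{(n)}$ by $\mu r^{2k}$. This leaves $F$ unchanged. The local Hessians $H_k^{(n)}$ and Jacobians $J_k^{(n)}$ then satisfy
$$I\preceq H_k^{(n)}\preceq\kappa I,\qquad\|J_k^{(n)}\|\le1.$$
The upper level is $\ell$-smooth, with $\|\nabla_2f_{K+1}\|\le C$. From now on we use these coordinates, and $\sigma$ denotes the rescaled noise bound. The averages over workers are $H_k$ and $J_k$.

**Notations.** For a block vector, $\|u\|_\infty=\max_k\|u_k\|$ and $\|u\|_1=\sum_k\|u_k\|$. We write $w=(x,y_1,\dots,y_K)$ and $y_0=x$.

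### 3.2. Challenges of the Recursive Dependence

Let $\mathcal M(w)$ be the block bidiagonal matrix with diagonal blocks $H_1,\dots,H_K$ and subdiagonal blocks $J_2,\dots,J_K$, evaluated at $w$. Two linear recursions govern the problem.

The *tangent* $U(w)h=(u_1,\dots,u_K)$ solves
$$u_0=h,\qquad H_ku_k+J_ku_{k-1}=0.$$
The *adjoint* is
$$z(w)=\mathcal M(w)^{-T}\big(0,\dots,0,\nabla_2f_{K+1}(x,y_K)\big).$$
Up to signs, it is the recursive Hessian-inverse-vector product of Zhang et al. (2026).

Define $G=(G^x,G^y,G^z)$ as a function of $(w,z)$ by
$$
G^x=\nabla_1f_{K+1}-J_1^Tz_1,\qquad G_k^y=\nabla_1f_k(y_k,y_{k-1}),\qquad G^z=\mathcal M^Tz-(0,\dots,0,\nabla_2f_{K+1}).
$$
At $w=(x,y^*(x))$, the implicit function theorem gives $dy^*/dx=U(w)$ and $\nabla F(x)=G^x(w,z(w))$.

The map $G$ is an average of local maps, so it can be estimated with one batch. The two recursions are the bottleneck, because each of their $K$ steps averages over the network and inverts an averaged Hessian.

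## 4. Algorithm

### 4.1. Parallel Recursive Hessian-Inverse-Vector Product

Consider a chain in Euclidean spaces,
$$u_k^*=R_kB_k(u_{k-1}^*),\qquad 1\le k\le K, \tag{3}$$
where $u_0^*$ is given and $R_k$ is symmetric with $0\preceq R_k\preceq I$. Evaluating $B_k$ needs no communication. An application of $R_k$, or of $P_k=I-R_k$, is a *call*. In our application, $B_k$ applies each worker's own Jacobian, while $R_k$ averages and inverts the averaged Hessian.

Let $m$ be the least positive integer with $2^m\ge2^{16}m^3\sqrt K$. Set
$$
M=2^m,\quad\omega=\frac1{2M-2},\quad\beta=\frac1{2\sqrt K},\quad p=2400\,\omega m^2,\quad\pi_j=\min\{1,2^jp\}. \tag{4}
$$
Then $m=O(\log2K)$, $M=O(\sqrt K\log^32K)$ and $\omega\sum_{j=1}^m2^j=1$.

**Algorithm 1 (chain solver).** Each level independently draws an offset $o_k$, uniform on $\{0,\dots,M-1\}$. Let $j_k(t)$ be the largest $j\le m$ such that $2^j$ divides $t-o_k$. Put $u_0(t)=u_0^*$. All other sequences are zero for $t\le0$. Sweep $t=1,2,\dots$ has three steps.

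1. **Forecast.** For all $k$ and $1\le j\le m$, set
$$e_{k,j}(t)=(1-2^{-j})e_{k,j}(t-1)+2^{-j}v_k(t-1),\qquad\phi_k(t)=\omega\sum_{j=1}^m2^je_{k,j}(t).$$
2. **Call, at all levels in parallel.** Let $j=j_k(t)$. If $j=m$, set $c_k(t)=P_k\phi_k(t)$. Otherwise draw an independent coin $\chi_k(t)\sim\mathrm{Bernoulli}(\pi_j)$ and set
$$c_k(t)=c_k(t-2^j)+\frac{\chi_k(t)}{\pi_j}P_k\big(\phi_k(t)-\phi_k(t-2^j)\big).$$
No call is made when the coin is zero.
3. **Local pass.** For $k=1,\dots,K$ in order, set
$$a_k(t)=B_k(u_{k-1}(t)),\quad v_k(t)=(1-\beta)a_k(t)+\beta a_k(t-1),\quad u_k(t)=v_k(t)-c_k(t).$$

The forecasts depend only on earlier sweeps, so no call waits for another call of the same sweep. Appendix B derives the following guarantee.

**Lemma 4.1.** *Let Assumptions 3.1–3.4 hold and let $0<\eta\le1/2$. Given common inputs, routines $\mathrm{Tan}$ and $\mathrm{Adj}$ return common outputs with*
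$$\mathbb E\|\mathrm{Tan}(w,h)-U(w)h\|^2\le\eta^2\|h\|^2,\qquad\mathbb E\|\mathrm{Adj}(w,g)-\mathcal M(w)^{-T}g\|^2\le\eta^2\|g\|_1^2.$$
*Each uses $O(\sqrt{K\kappa}\log^5(K/\eta))$ batches, which contain $O(K\sqrt\kappa\log^5(K/\eta))$ vectors in total in expectation. The number of oracle calls per worker is polynomial in $K,\kappa,\sigma,1/\eta$.*

### 4.2. The Optimization Method

Set
$$s=\frac\epsilon{100L},\qquad\eta=\frac1{32K^2\kappa},\qquad T=2\lceil200L\Delta/\epsilon^2\rceil.$$
Let $\mathcal P$ project each block onto the ball of radius $C$. Appendix C specifies the sample sizes $S_1,S_2$ and the warm-up length $T_0$.

**Algorithm 2.** Start from $(x,y,z)=0$. For $i=-T_0,\dots,T-1$:

1. **Estimate.** If $i<0$ or $\lceil1/\epsilon\rceil$ divides $i$, let $\hat G_i$ be the sample average of $G(w_i,z_i)$, with $S_1$ fresh samples per worker. Otherwise add to $\hat G_{i-1}$ the sample average of $G(w_i,z_i)-G(w_{i-1},z_{i-1})$, using the same $S_2$ fresh samples per worker at both points.
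2. **Choose the step.** Put $h_i=-s\hat G_i^x/\|\hat G_i^x\|$. If $i<0$ or $\hat G_i^x=0$, put $h_i=0$ instead.
3. **Update.**
$$x_{i+1}=x_i+h_i,\qquad y_{i+1}=y_i-\frac{\hat G_i^y}\kappa+\mathrm{Tan}(w_i,h_i),\qquad z_{i+1}=\mathcal P\big(z_i-\mathrm{Adj}(w_i,\hat G_i^z)\big).$$

Among the indices $0\le i<T$, take the $T/2$ with smallest $\|\hat G_i^x\|$. Return $\hat x=x_i$ for a uniformly random one of them.

## 5. Theoretical Analysis

### 5.1. Convergence Rate

**Theorem 5.1.** *In (3), let the pairs $(B_k,R_k)$ be deterministic, or random and independent across $k$. The maps $B_k$ may be nonlinear. Assume that*
$$\mathbb E\|B_k(u)-B_k(u')\|^2\le(1+1/K)\|u-u'\|^2\quad\text{for all }u,u'.$$
*For $0<\eta\le1/2$, after $t=O(\sqrt K\log^4(K/\eta))$ sweeps Algorithm 1 satisfies*
$$\sum_k\mathbb E\|u_k(t)-u_k^*\|^2\le\eta^2\sum_k\mathbb E\|B_k(u_{k-1}^*)\|^2.$$
*The expected number of calls to each $R_k$ is $O(\log^4(K/\eta))$.*

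**Theorem 5.2.** *Let Assumptions 3.1–3.4 hold, with $0<\epsilon\le1$ and $\rho\epsilon\le L/(K^2\kappa)$. With $T_0=O(K\kappa\log(2+(KLY+C)/\epsilon))$, Algorithm 2 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. In expectation it uses*
$$O\Big((T+T_0)\big(D\sqrt K+K/b\big)\sqrt\kappa\,\log^5(2K\kappa)\Big)\ \text{rounds},$$
$$O\Big((T+T_0)\,K\sqrt\kappa\,\log^5(2K\kappa)\Big)\ \text{vectors per link}.$$
*The constants in these bounds are absolute. Each worker makes $O(\epsilon^{-3}/N+\epsilon^{-2})$ oracle calls, with a constant that depends on $K$ and the constants of Assumptions 3.1–3.3, but not on the network or the dimensions.*

*Remark 5.3.* For small $\epsilon$ we have $T+T_0=O(L\Delta/\epsilon^2)$. A bandwidth of about $\sqrt K/D$ vectors is then as good as unlimited bandwidth. When $C_J=\mu$, we have $L=L_f+KC_f(L_H+L_J)/\mu$, so the communication bounds are polynomial in $K$. The potential function of Zhang et al. (2026) has coefficients exponential in $K$ even in this case. Their method, on the other hand, needs only gossip and, after initialization, constant-size minibatches.

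### 5.2. Lower Bound

In a *zero-respecting* algorithm, each worker has a set of discovered coordinates in each level space, initially empty. Between rounds it may perform any number of the following operations:

- evaluate gradients of its own functions;
- multiply a vector by one of its lower-level Hessians, inverse Hessians, Jacobians or transposed Jacobians.

Arguments, messages and the final output must be supported on discovered coordinates. A worker discovers the supports of its results and of the messages it receives. Randomization is allowed. Algorithm 2 belongs to this class.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let the network be a path on $N=D+1\ge2$ workers. Let $K\ge1$, $\kappa\ge2$, $r\ge1$ and $\epsilon^2\le cL\Delta$. There are two noiseless instances with these parameters that satisfy Assumptions 3.1–3.3. Under Assumption 3.4, any zero-respecting algorithm with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ needs, in expectation,*

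1. *at least $cD\sqrt{K\kappa}\,L\Delta/\epsilon^2$ rounds on the first instance;*
2. *at least $cK\sqrt\kappa\,L\Delta/\epsilon^2$ vectors across the middle link on the second.*

*Its worst-case expected number of rounds is therefore $\Omega((D\sqrt K+K/b)\sqrt\kappa\,L\Delta/\epsilon^2)$.*

*Remark 5.5.* The two bounds match over the class of problems with given $K,\kappa,r,L,\Delta$. The hard instances have quadratic lower levels, $Y=0$, $C=O(\sqrt{L\Delta})$ and $L=r^{2K}L_f$. Thus the factor $r^{2K}$ is unavoidable in this model. We do not prove that the term $C\rho$ in (2) is separately necessary.

### 5.3. Proof Sketch

We regard each level as a random linear filter acting on the sequence of sweeps. A fixed amplification factor per level would compound exponentially, so the filter must have mean-square gain $1+O(1/K)$.

At frequency $\theta\gtrsim1/M$, the mixture of moving averages removes energy at rate about $\omega/\theta$. Skipping calls adds variance at rate about $\omega^2m^2/(p\theta)$. Both rates have the same dependence on $\theta$, so $p\asymp\omega m^2$ controls all these frequencies at once. The averaging with weight $\beta$ removes a remaining excess at high frequencies. It delays the signal by only $K\beta\asymp\sqrt K$ sweeps.

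For the lower bound, a signal diffuses a distance of order $\sqrt{K\kappa}$ in $K$ levels, whereas an algorithm advances by one coordinate per crossing of the network. Complete proofs are in Appendices A–D.

## 6. Conclusion

Under worker-wise regularity and for small $\epsilon$, an outer step for (1) costs $\widetilde O(D\sqrt{K\kappa})$ rounds and $\widetilde O(K\sqrt\kappa)$ vectors per link. Both are optimal up to logarithms in the zero-respecting vector model on paths. Our constants are large, and we make no claim about performance at small depth. The corresponding bit complexity for unrestricted protocols is not settled here.

## A. Properties of the Multi-Level Problem

**Lemma A.1.** *Write $d=\|w-w'\|_\infty$.*

1. *$\|\mathcal M^{-1}g\|_\infty\le\|g\|_1$ and $\|\mathcal M^{-T}g\|_\infty\le\|g\|_1$.*
2. *$\|U(w)h\|_\infty\le\|h\|$ and $\|(U(w)-U(w'))h\|_\infty\le2\rho d\|h\|$. In particular, $\|y^*(x)-y^*(x')\|_\infty\le\|x-x'\|$.*
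3. *$\|z(w)\|_\infty\le C$ and $\|z(w)-z(w')\|_\infty\le2Ld$.*
4. *$\|G^x(w,z(w))-G^x(w',z(w'))\|\le4Ld$. In particular, $F$ is $4L$-smooth.*

*Proof.* Part 1 follows by substitution, since $\|H_k^{-1}\|\le1$ and $\|J_k\|\le1$. It gives the first bounds in parts 2 and 3. By the normalization,
$$\sum_k\big(\|H_k(w)-H_k(w')\|+\|J_k(w)-J_k(w')\|\big)\le2\rho d.$$
Subtracting the defining equations at $w$ and $w'$ therefore gives
$$\|\mathcal M(w)(U(w)-U(w'))h\|_1\le2\rho d\|h\|,\qquad\|\mathcal M(w)^T(z(w)-z(w'))\|_1\le2\ell d+2\rho Cd.$$
Part 1 now completes parts 2 and 3. The difference in part 4 is at most $2\ell d+2\rho Cd+2Ld=4Ld$. ∎

## B. Proofs of Theorem 5.1 and Lemma 4.1

### B.1. Gain of One Level

Fix a level and a value of $R$, and drop the index $k$. Draw coins for all $t\in\mathbb Z$. For an input sequence $a$ that is constant on $t\le0$, define
$$e_j(t)=\sum_{i\ge1}2^{-j}(1-2^{-j})^{i-1}v(t-i),$$
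and define $v,\phi,c,u$ by the formulas of Algorithm 1. The recursion for $c(t)$ ends after at most $m$ steps.

This defines a random linear map $u=\mathcal La$. It agrees with the algorithm when $a$ vanishes on $t\le0$. If $a$ is constant on $\mathbb Z$, then $v=\phi=a$ and $c=Pa$, so $\mathcal La=Ra$.

Put $\gamma=1/(2M)$ and $\|a\|_\gamma^2=\sum_{t\in\mathbb Z}(1+\gamma)^t\|a(t)\|^2$.

**Lemma B.1.** *For each fixed such input with $\|a\|_\gamma<\infty$, we have $\mathbb E\|\mathcal La\|_\gamma^2\le e^{1/K}\|a\|_\gamma^2$.*

*Proof.* The map $\mathcal L$ preserves the eigenspaces of $P$. We may therefore assume that $P$ is a scalar $\alpha\in[0,1]$.

**Step 1: Mean and variance.** Unrolling the recursion for $c(t)$ clears the binary digits of $t-o$ from the lowest upward. A time $\tau$ with $j(\tau)=j<m$ appears exactly when $\tau\le t<\tau+2^j$. Hence $c(t)=\alpha\phi(t)+\Xi(t)$, where
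$$\Xi(t)=\alpha\sum_{\substack{\tau:\ j(\tau)<m\\ \tau\le t<\tau+2^{j(\tau)}}}\Big(\frac{\chi(\tau)}{\pi_{j(\tau)}}-1\Big)\big(\phi(\tau)-\phi(\tau-2^{j(\tau)})\big).$$
Given the offset, the summands are independent and centered. We also have
$$\pi_j^{-1}-1\le\frac1{2^jp},\qquad\Pr[j(\tau)=j]=2^{-j-1},\qquad(1+\gamma)^M<2.$$
Each $\tau$ affects $2^{j(\tau)}$ values of $t$. Writing $S$ for the unit delay, we obtain
$$\mathbb E\|\mathcal La\|_\gamma^2\le\|v-\alpha\phi\|_\gamma^2+\frac{\alpha^2}p\sum_{j=0}^{m-1}2^{-j}\|(1-S^{2^j})\phi\|_\gamma^2. \tag{5}$$

**Step 2: Passing to frequencies.** By Parseval's identity, $\|a\|_\gamma^2$ is the mean of $\|\sum_ta(t)\zeta^t\|^2$ over the circle $|\zeta|^2=1+\gamma$. The delay $S$ becomes multiplication by $\zeta$. With $\nu_j=2^{-j}$, the map $v\mapsto\phi$ becomes multiplication by the convex combination
$$A=\sum_{j=1}^m\frac\omega{\nu_j}A_j,\qquad A_j=\frac{\nu_j\zeta}{1-(1-\nu_j)\zeta}.$$
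By (5), it suffices to prove $|1-\beta+\beta\zeta|^2\,\Gamma\le e^{1/K}$ on this circle, where
$$\Gamma=|1-\alpha A|^2+\frac{\alpha^2|A|^2}p\sum_{j=0}^{m-1}2^{-j}|1-\zeta^{2^j}|^2.$$
Put $\theta=|1-\zeta|<2.2$ and $\vartheta=\max\{\theta,1/M\}$.

**Step 3: The mean term.** Direct expansion gives
$$d_j:=|1-(1-\nu_j)\zeta|^2=(1-\nu_j)\theta^2+\nu_j^2-\nu_j(1-\nu_j)\gamma.$$
Since $\gamma\le\nu_j/2$ and $\nu_j\le1/2$, we have $\frac12(\theta^2+\nu_j^2)\le d_j\le\theta^2+\nu_j^2$. Therefore
$$|1-A_j|^2-1=\frac{\theta^2-d_j}{d_j}\le\frac{\nu_j\theta^2-\nu_j^2/2}{d_j}\le2\nu_j-\frac{\nu_j^2}{2(\theta^2+\nu_j^2)}.$$
Some $\nu_j$ lies in $[\vartheta/5,\vartheta]$, and for it $\nu_j/(\theta^2+\nu_j^2)\ge1/(10\vartheta)$. By convexity,
$$|1-\alpha A|^2\le1-\alpha+\alpha\sum_j\frac\omega{\nu_j}|1-A_j|^2\le1+\alpha\omega\Big(2m-\frac1{20\vartheta}\Big). \tag{6}$$

**Step 4: The variance term.** From $d_j\ge\vartheta^2/2$ and $|\zeta|^2\le5/4$ we get $|A|^2\le\frac52\omega^2m^2/\vartheta^2$.

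Since $|\zeta|^M\le\sqrt2$, we have $|1-\zeta^{2^j}|^2\le6\min\{4^j\theta^2,1\}$. Summing two geometric series gives
$$\sum_j2^{-j}|1-\zeta^{2^j}|^2\le24\theta.$$
The second term of $\Gamma$ is thus at most $60\alpha\omega^2m^2/(p\vartheta)=\alpha\omega/(40\vartheta)$. Together with (6),
$$\Gamma\le1+\alpha\omega\Big(2m-\frac1{40\vartheta}\Big).$$

**Step 5: Damping.** If $\vartheta\le1/(80m)$, then $\Gamma\le1$. Otherwise $\theta=\vartheta>1/(80m)$, because $M\ge80m$. In both cases, (4) and $\omega\le1/M$ give
$$\Gamma\le1+12800\,\omega m^3\theta^2\le\exp(\beta\theta^2/2).$$
On the other hand,
$$|1-\beta+\beta\zeta|^2=1+\beta\gamma-\beta(1-\beta)\theta^2\le\exp(\beta\gamma-\beta\theta^2/2).$$
The product is at most $e^{\beta\gamma}\le e^{1/K}$. ∎

### B.2. Proof of Theorem 5.1

Let $a_k^*=B_k(u_{k-1}^*)$, and regard $a_k^*$ and $u_k^*$ as constant sequences. Then $u_k-u_k^*=\mathcal L_k(a_k-a_k^*)$.

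The input $a_k-a_k^*$ and the matrix $R_k$ are independent of the offset and coins of level $k$. Hence Lemma B.1 applies conditionally on them. Likewise, $B_k$ is independent of $(u_{k-1},u_{k-1}^*)$.

For $t\le0$ the input equals $-a_k^*$, and $\sum_{t\le0}(1+\gamma)^t\le3M$. The quantities $E_k=\mathbb E\|u_k-u_k^*\|_\gamma^2$ therefore satisfy $E_0=0$ and
$$E_k\le e^{1/K}\big((1+1/K)E_{k-1}+3M\,\mathbb E\|a_k^*\|^2\big).$$
It follows that $E_k\le3e^2M\sum_i\mathbb E\|a_i^*\|^2$. Consequently,
$$\sum_k\mathbb E\|u_k(t)-u_k^*\|^2\le23MK(1+\gamma)^{-t}\sum_k\mathbb E\|a_k^*\|^2.$$
The choice $t=\lceil4M\log(23MK/\eta^2)\rceil$ gives the required accuracy.

In any sweep, a given level makes a call with probability at most
$$\frac1M+\sum_{j<m}2^{-j-1}\,2^jp=O(m^3/M).$$
Multiplying by $t$ proves the bound on calls. ∎

### B.3. Proof of Lemma 4.1

After reversing the order of the levels for the adjoint, both tasks have the form
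$$u_k=H_k^{-1}(V_ku_{k-1}+g_k),\qquad V_k=\frac1N\sum_nV_k^{(n)},\qquad\|V_k^{(n)}\|\le1.$$
Let $\Lambda=\|u_0\|+\|g\|_1$, so that $\|u_k\|\le\Lambda$. We must achieve root-mean-square error $\eta\Lambda$. Put $\eta'=\eta/(24K^{3/2})$.

**Construction.** Each worker draws $1+\lceil\sigma^2/\eta'^2\rceil$ samples per level, independently across levels. These define sample means $\hat H_k^{(n)},\hat V_k^{(n)}$, whose averages over workers are $\hat H_k,\hat V_k$. The matrices are used only through products with vectors.

Rescaling the Chebyshev approximation to $1/\lambda$ gives a polynomial $q$ of degree $O(\sqrt\kappa\log(1/\eta'))$ such that
$$1-\eta'\le\lambda q(\lambda)\le1\quad\text{on }[1,\kappa].$$
Give tuples $X=(X^{(n)})_n$ the squared norm $\frac1N\sum_n\|X^{(n)}\|^2$, and write $\bar X$ for their mean. Define
$$B_k(X)=\big(\hat V_k^{(n)}X^{(n)}+g_k\big)_n,\qquad R_kX=\big(q(\hat H_k)\bar X\big)_n.$$
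Then $R_k$ is symmetric and $0\preceq R_k\preceq I$. Also $\mathbb E\|\hat V_k^{(n)}v\|^2\le(1+\eta'^2)\|v\|^2$, and the same holds for $\hat V_k$. Thus Theorem 5.1 applies.

**Accuracy.** The exact solution of this chain is the same on all workers. Its value is $u_k'=q(\hat H_k)(\hat V_ku_{k-1}'+g_k)$, and
$$
\begin{aligned}
u_k'-u_k={}&q(\hat H_k)\hat V_k(u_{k-1}'-u_{k-1})+\big(q(\hat H_k)\hat H_k-I\big)u_k\\
&+q(\hat H_k)\big[(\hat V_k-V_k)u_{k-1}+(H_k-\hat H_k)u_k\big].
\end{aligned}
$$
The root-mean-square errors satisfy $\varepsilon_k\le(1+1/K)^{1/2}\varepsilon_{k-1}+3\eta'\Lambda$. Hence $\varepsilon_k\le6K\eta'\Lambda$ and $(\sum_k\varepsilon_k^2)^{1/2}\le\eta\Lambda/4$. In particular, $\mathbb E\|B_k(u_{k-1}')\|^2\le9\Lambda^2$.

Run Algorithm 1 with accuracy $\eta/(6\sqrt K)$, which adds an error of at most $\eta\Lambda/2$. Finally average the outputs over the workers. This makes them common and does not increase the error.

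**Cost.** By Horner's rule, a call consists of $\deg q+1$ successive averages of one vector. All calls of a sweep share these $\deg q+1$ batches. The final average is one batch of $K$ vectors. The stated costs follow from Theorem 5.1. ∎

## C. Proof of Theorem 5.2

For a random block vector, write $|u|=(\mathbb E\|u\|_\infty^2)^{1/2}$. Define
$$\mathcal E_i=\Big(\mathbb E\max_k\frac{\|y_{i,k}-y_k^*(x_i)\|^2}{k^2}\Big)^{1/2},\qquad\mathcal Z_i=|z_i-z(w_i)|,\qquad\varepsilon_G=\frac{\min\{1,L\}\,s}{4K^2}.$$
We prove by induction that, for $i\ge0$,
$$\mathcal E_i\le s/K,\qquad\mathcal Z_i\le8Ls,\qquad\mathbb E\|\hat G_i-G(w_i,z_i)\|^2\le\varepsilon_G^2, \tag{7}$$
$$|w_{i+1}-w_i|\le3s,\qquad|z_{i+1}-z_i|\le9Ls. \tag{8}$$
The first bound in (7) implies $|y_i-y^*(x_i)|\le s$.

### C.1. Gradient Estimation Errors

On the set $\|z\|_\infty\le C$, Assumptions 3.1–3.3 give a constant $A$, independent of $N$, $\epsilon$ and the dimensions, with two properties. Each worker's single-sample version of $G$ has variance at most $A^2$. It is also $A$-Lipschitz in mean square with respect to $\|\cdot\|_\infty$. Choose
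$$S_1=\Big\lceil\frac{2A^2}{N\varepsilon_G^2}\Big\rceil,\qquad S_2=\Big\lceil\frac{2\lceil1/\epsilon\rceil A^2(3+9L)^2s^2}{N\varepsilon_G^2}\Big\rceil.$$
Between resets, the estimation error is a martingale. If (8) holds at the earlier nonnegative indices, its second moment at index $i$ is at most
$$\frac{A^2}{NS_1}+\frac{\lceil1/\epsilon\rceil A^2(3+9L)^2s^2}{NS_2}\le\varepsilon_G^2.$$
This is the third bound in (7). It also holds during the warm-up, where every step is a reset.

### C.2. Optimization Errors

**Lower-level variables.** Suppose that $\|y_k-y_k^*(x)\|\le kE$ for all $k$. After the exact step $y\mapsto y-G^y/\kappa$, the error at level $k$ is at most
$$\Big(1-\frac1\kappa\Big)kE+\frac{(k-1)E}\kappa\le\Big(1-\frac1{K\kappa}\Big)kE.$$
Integrating Lemma A.1(2) along the segment from $x_i$ to $x_{i+1}$ gives
$$|U(w_i)h_i-(y^*(x_{i+1})-y^*(x_i))|\le2\rho s\big(|y_i-y^*(x_i)|+s\big)\le4\rho s^2.$$
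With Lemma 4.1, we obtain
$$\mathcal E_{i+1}\le\Big(1-\frac1{K\kappa}\Big)\mathcal E_i+\frac{\varepsilon_G}\kappa+\eta s+4\rho s^2. \tag{9}$$
The hypothesis on $\epsilon$ implies $\rho s\le1/(8K^2\kappa)$. The last three terms of (9) thus sum to at most $s/(K^2\kappa)$, so $\mathcal E_{i+1}\le s/K$. Since $y^*$ is 1-Lipschitz, $|w_{i+1}-w_i|\le3s$ follows.

**Adjoint variables.** We have $G^z=\mathcal M(w)^T(z-z(w))$, so $\|G^z\|_1\le2K\kappa\|z-z(w)\|_\infty$. The projection does not increase the distance to $z(w_i)$. Lemmas 4.1 and A.1(1) give
$$|z_{i+1}-z(w_i)|\le(1+\eta)K\varepsilon_G+2\eta K\kappa\,\mathcal Z_i\le\frac{Ls}2+\frac{\mathcal Z_i}{16}. \tag{10}$$
Under (7), this is at most $Ls$. Hence $|z_{i+1}-z_i|\le9Ls$, and Lemma A.1(3) gives $\mathcal Z_{i+1}\le Ls+6Ls$. This completes the induction step.

**Warm-up.** When $i<0$ we have $h_i=0$, so (9) holds unconditionally without its last two terms. After $t$ warm-up steps,
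$$\mathcal E\le e^{-t/(K\kappa)}Y+\frac s{4K}.$$
Thus $\mathcal E\le s/K$ from step $O(K\kappa\log(2+KY/s))$ onward. From then on, (10) and Lemma A.1(3) give $\mathcal Z_{i+1}\le6.5Ls+\mathcal Z_i/16$. Since $\mathcal Z_i\le2C$ always, another $O(\log(2+C/(Ls)))$ steps give $\mathcal Z\le8Ls$. The stated $T_0$ therefore establishes (7) at $i=0$.

### C.3. Final Step

Let $\delta_i=\|\hat G_i^x-\nabla F(x_i)\|$. By (7) and Lemma A.1(4),
$$(\mathbb E\delta_i^2)^{1/2}\le\varepsilon_G+8Ls+4Ls\le13Ls.$$
Smoothness gives $F(x_{i+1})\le F(x_i)-s\|\hat G_i^x\|+s\delta_i+2Ls^2$. On every run, therefore,
$$\frac1T\sum_{i=0}^{T-1}\|\hat G_i^x\|\le\frac\Delta{sT}+2Ls+\frac1T\sum_{i=0}^{T-1}\delta_i.$$
At the returned index, $\|\hat G_i^x\|$ is at most twice the left side. The second moment of $\delta_i$ at that index is at most $\frac2T\sum_i\mathbb E\delta_i^2$. Hence
$$\big(\mathbb E\|\nabla F(\hat x)\|^2\big)^{1/2}\le\frac{2\Delta}{sT}+(30+13\sqrt2)Ls\le\epsilon.$$

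An iteration uses two linear solves and one batch of $2K+1$ vectors. Lemma 4.1 and pipelined averaging give the communication bounds.

Finally, $S_1=O(1+\epsilon^{-2}/N)$ and $S_2=O(1+\epsilon^{-1}/N)$. There are $O(T_0+1+\epsilon T)$ resets, and the oracle cost of a linear solve does not depend on $\epsilon$ or $N$. Summing gives the oracle bound. ∎

## D. Proof of Theorem 5.4

We construct the instances in normalized coordinates. Their upper level depends only on $y_K$. Undoing the normalization therefore gives any prescribed $r\ge1$, with $L_f=r^{-2K}L$ and $L_H=L_J=0$. The auxiliary symbols below are local to this appendix.

Set $(W,h)=(1,K)$ for the first instance and $(W,h)=(K,1)$ for the second. Let
$$m=\max\big\{2,\lfloor\sqrt{h\kappa/288}\rfloor\big\},$$
so that $m-1=\Omega(\sqrt{h\kappa})$.

Call the first $\lceil N/4\rceil$ workers *even* and the last $\lceil N/4\rceil$ workers *odd*. Each group is a fraction $\theta\in[1/4,1/2]$ of the workers. The groups are at distance at least $D/2$, and the middle link separates them.

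### D.1. A Long Wire with Constant Gain

A *wire* has sites $0,\dots,m$. Put $\psi_0=\psi_m=1$ and $\psi_i=m^{-1/2}$ for $0<i<m$. Define
$$u^TQu=\frac1{2m}\sum_{i=0}^{m-1}\Big(\frac{u_i}{\psi_i}-\frac{u_{i+1}}{\psi_{i+1}}\Big)^2.$$
Split $Q=Q_{\rm even}+Q_{\rm odd}$ according to the parity of $i$. Each summand has norm at most 1, and summands of equal parity have disjoint supports. Hence $0\preceq Q_{\rm even},Q_{\rm odd}\preceq I$.

**Lemma D.1.** *The matrix $E=(I+\theta(\kappa-1)Q)^{-h}$ satisfies $E_{00}\ge1/3$ and $E_{m0}\ge c_0$, for an absolute constant $c_0>0$.*

*Proof.* We have $Q\psi=0$ and $\|\psi\|^2<3$. Thus $E\succeq\psi\psi^T/\|\psi\|^2$, which bounds $E_{00}$.

If $u\perp\psi$, the numbers $u_i/\psi_i$ have weighted mean zero. Each is then bounded in absolute value by their total variation. By Cauchy–Schwarz,
$$\|u\|^2\le3\max_i(u_i/\psi_i)^2\le6m^2\,u^TQu.$$
Since $\theta(\kappa-1)\ge\kappa/8$, it follows that
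$$E_{m0}\ge\frac13-\Big(1+\frac\kappa{48m^2}\Big)^{-h}\ge\frac13-\frac{48m^2}{h\kappa}.$$
This is at least $1/6$ when $h\kappa\ge1152$.

Otherwise $m=2$, the integer $h$ is bounded, and $\theta(\kappa-1)\in[1/4,576]$. The matrix $I+\theta(\kappa-1)Q$ is positive definite and tridiagonal, with negative entries next to the diagonal. Its inverse is therefore entrywise positive. Compactness gives a uniform positive lower bound on $E_{m0}$. ∎

### D.2. The Instances

**Lower levels.** Let $x\in\mathbb R^T$. Each $y_k$ has coordinates $(t,j,i)$, where $1\le t\le T$ is a *stage*, $1\le j\le W$ is a wire, and $0\le i\le m$ is a site. Define
$$f_k^{(n)}=\tfrac12y_k^TH_k^{(n)}y_k-y_k^TV_ky_{k-1}.$$
The isometry $V_1$ places $x_t/\sqrt W$ at each coordinate $(t,j,0)$.

- In the first instance, $V_k=I$ for $k\ge2$, and every wire is *active* at every level.
- In the second instance, $V_k$ for $k\ge2$ is the projection onto sites $0$ and $m$. Wire $j$ is active only at level $j$.

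On an active wire, $H_k^{(n)}$ equals $I+(\kappa-1)Q_{\rm even}$ for even workers and $I+(\kappa-1)Q_{\rm odd}$ for odd workers. In all other cases it is the identity.

Assumption 3.1 holds. In both instances, $y_K^*(x)$ equals $E_{00}x_t/\sqrt W$ at $(t,j,0)$ and $E_{m0}x_t/\sqrt W$ at $(t,j,m)$.

**Upper level.** Let $\Psi(v)=\exp(1-(2v-1)^{-2})$ for $v>1/2$, and $\Psi(v)=0$ otherwise. Let $\Phi(v)=\sqrt e\int_{-\infty}^ve^{-u^2/2}du$. Carmon et al. (2020, Lemmas 1–3) show that $\Psi$ and $\Phi$ are smooth and bounded, with bounded derivatives. They also show that
$$\bar f_T(x)=-\Phi(x_1)+\sum_{t=2}^T\big[\Psi(-x_{t-1})\Phi(-x_t)-\Psi(x_{t-1})\Phi(x_t)\big]$$
satisfies $\bar f_T(0)-\inf\bar f_T\le12T$, and that $\|\nabla\bar f_T(x)\|>1$ whenever $x_T=0$.

Let $\mathbf e=\mathbf 1/\sqrt W$. Fix a smooth function $\Theta\ge0$ with $\Theta(0)=1$ and $\Theta(v)=0$ for $|v|\ge1/4$. For $o\in\mathbb R^W$, define
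$$\hat\Psi(o)=\Psi(\langle\mathbf e,o\rangle)\,\Theta\big(\|o\|^2-\langle\mathbf e,o\rangle^2\big).$$
Its first two derivatives are bounded independently of $W$, and $\hat\Psi(v\mathbf e)=\Psi(v)$.

If $o$ has at most $W/2$ nonzero entries, then $\langle\mathbf e,o\rangle^2\le\|o\|^2/2$, so one of the two factors vanishes. Since $\hat\Psi\ge0$, we conclude that
$$\hat\Psi(\pm o)=0\ \text{ and }\ \nabla\hat\Psi(\pm o)=0\qquad\text{whenever }|\operatorname{supp}o|\le W/2. \tag{11}$$

Define the linear readouts
$$a_t=\frac{\sum_jy_{K,(t,j,0)}}{E_{00}\sqrt W},\qquad o_t=\frac{(y_{K,(t,j,m)})_j}{E_{m0}},$$
and the function
$$\varphi(a,o)=-\Phi(a_1)+\sum_{t=2}^T\big[\hat\Psi(-o_{t-1})\Phi(-a_t)-\hat\Psi(o_{t-1})\Phi(a_t)\big].$$
Every worker has the upper-level function
$$f_{K+1}^{(n)}=c_1L\alpha^2\varphi(a/\alpha,o/\alpha),\qquad\alpha=\frac{2\epsilon}{c_1L},\qquad T=\Big\lfloor\frac{c_1L\Delta}{48\epsilon^2}\Big\rfloor.$$
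The summands of $\varphi$ involve disjoint variables, and the readouts have bounded norm by Lemma D.1. For a small absolute constant $c_1$, this function is thus $L$-smooth. Its gradient has norm $O(\epsilon\sqrt T)=O(\sqrt{L\Delta})$.

At $y_K^*(x)$ we have $a_t=x_t$ and $o_t=x_t\mathbf e$. Hence $F(x)=c_1L\alpha^2\bar f_T(x/\alpha)$. The initial gap is at most $\Delta$, and $\|\nabla F(x)\|>2\epsilon$ whenever $x_T=0$. The hypothesis $\epsilon^2\le cL\Delta$ ensures $T\ge2$.

### D.3. Counting Communication

Stage 1 is *open* from the start. Stage $t+1$ opens when some worker has discovered more than $W/2$ of the level-$K$ coordinates $(t,j,m)$.

The lower-level functions are homogeneous quadratics that do not couple different stages. Together with (11), this has two consequences.

- No coordinate of stage $t$, including $x_t$, is discovered before stage $t$ opens.
- Until stage $t+1$ opens, the upper level reveals no site of stage $t$ other than site 0.

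Between these two openings, more than $W/2$ wires of stage $t$ must therefore be traversed from site 0 to site $m$ through the lower-level Hessians.

Fix such a wire. Let $\tau_i$ be the first moment at which any worker discovers its site $i$, at any level. The local Hessians and their inverses couple only neighboring sites, so $\tau_1<\dots<\tau_m$.

Let $0<i<m$. The edge $(i-1,i)$ belongs to one group of workers, and the edge $(i,i+1)$ belongs to the other. The discovery at $\tau_{i+1}$ is made by a member of the second group that already knows site $i$. Before $\tau_{i+1}$, a worker outside the first group can first learn site $i$ only from a message. Thus, between $\tau_i$ and $\tau_{i+1}$, messages carry site $i$ from one group to the other. This takes at least $D/2$ rounds and uses the middle link.

For a fixed wire index $j$, these time intervals are disjoint for different pairs $(t,i)$. In the first instance, opening stage $T$ therefore takes at least
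$$(T-1)(m-1)D/2=\Omega\big(D\sqrt{K\kappa}\,L\Delta/\epsilon^2\big)$$
rounds.

In the second instance, an interior site of wire $j$ can be discovered only at level $j$, because at every other level it is coupled to nothing. The messages counted for different wire indices belong to different levels, so they are distinct. Opening stage $T$ therefore sends at least
$$(T-1)(m-1)K/2=\Omega\big(K\sqrt\kappa\,L\Delta/\epsilon^2\big)$$
vectors across the middle link.

If $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$, Markov's inequality gives $\hat x_T\ne0$ with probability at least $3/4$. Stage $T$ has opened on this event, so both bounds hold in expectation. The middle link carries at most $2b$ vectors per round, which gives the last assertion of the theorem. ∎
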